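# LEARNING WITH REDUCIBLE MEMORY

Claude

*Autonomous unpublished manuscript*

**0. Abstract and summary.** Two equally likely simple hypotheses are tested from independent, identically distributed observations by a time-invariant, possibly randomized, finite automaton. Let $P(e)$ be its long-run probability of error. Let $\gamma$ be the largest likelihood ratio divided by the smallest, and assume $1<\gamma<\infty$. Hellman and Cover proved that $P(e)\ge 1/(1+\gamma^{(m-1)/2})$ for $m$ states, and that a reducible automaton loses at least one state. This paper shows how much it really loses.

Let $r_1,\dots,r_k$ be the sizes of the communicating classes, each recurrent class being counted one state short. Then
$$P(e)\ge \frac1{1+\gamma^{\rho/2}},\qquad \rho=(r_1^2+\cdots+r_k^2)^{1/2}.$$
For large classes in fixed proportions, this exponent is attained if and only if squares of sides $r_1,\dots,r_k$ tile a square.

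For all $\gamma$ and all class sizes, the best value of $-\log P(e)$ is within absolute constant factors of $1+\Phi^{1/2}$, where $\Phi=\sum_i\int_0^{r_i\log\gamma}(t/2)\tanh(t/4)\,dt$. If $\Phi\to\infty$ and $\max_i r_i\log\gamma=o(\Phi^{1/2})$, its square lies asymptotically between $8\Phi/9$ and $\Phi$. Neither constant can be improved. The constant $8/9$ is exact, as $\gamma\to1$, for automata that never return to a state they have left.

**1. Introduction.** Let $X_1,X_2,\dots$ be independent, with common law $\mathscr P_0$ under $H_0$ and $\mathscr P_1$ under $H_1$. Let $\bar l$ and $\underline l$ be the essential supremum and infimum of the likelihood ratio. Assume throughout that $0<\underline l<\bar l<\infty$, and put $\gamma=\bar l/\underline l$. Logarithms are natural.

An automaton has $m$ states, one of them initial. On observing $x$ in state $i$ it moves to $j$ with probability $p_{ij}(x)$, and each state is labelled with a decision. Under $H_t$ the states form a Markov chain with transition probabilities $p^t_{ij}=E_t\,p_{ij}(X)$, so that
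$$\underline l\,p^1_{ij}\le p^0_{ij}\le \bar l\,p^1_{ij}.\tag{1}$$
Let $\mu^t$ be the limit of the time-averaged state distribution under $H_t$. Let $\alpha$ be the $\mu^0$-probability of deciding $H_1$, and $\beta$ the $\mu^1$-probability of deciding $H_0$. With equal priors, $P(e)=(\alpha+\beta)/2$.

Hellman and Cover [9] showed that the infimum of $P(e)$ over $m$-state automata is
$$1/(1+\gamma^{(m-1)/2}).\tag{2}$$
One step of their proof will be used here. By their Theorem 2, the stationary likelihood ratios $\mu^0_i/\mu^1_i$ of an irreducible $s$-state automaton differ from one another by a factor of at most $\gamma^{s-1}$.

They treat reducible automata separately, and conclude in their Corollary 2 that (2) remains a lower bound with $m-2$ in place of $m-1$. This takes no account of how reducible the automaton is. Each passage from one communicating class to another is a commitment that cannot be withdrawn, and a procedure run in stages may make many. The question considered here is what such commitments cost.

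By (1), the classes are the same under both hypotheses. Define the *effective size* $r(C)$ of a class $C$ to be $|C|$ if $C$ is transient and $|C|-1$ if it is recurrent. A *profile* is a list $\mathbf r=(r_1,\dots,r_k)$ of positive integers. An automaton *fits* $\mathbf r$ if its classes of positive effective size can be given distinct indices $i$ with $r(C)\le r_i$. Let $P^*(\mathbf r)$ be the infimum of $P(e)$ over automata that fit $\mathbf r$, and put
$$\rho=\Big(\sum_i r_i^2\Big)^{1/2},\qquad w_i=r_i\log\gamma,\qquad \Phi=\sum_i\varphi(w_i),\qquad \varphi(w)=\int_0^w\frac t2\tanh\frac t4\,dt.\tag{3}$$
Note that $\varphi(w)\sim w^3/24$ as $w\to0$, and $\varphi(w)\sim w^2/4$ as $w\to\infty$.

Section 2 proves two lower bounds, one in terms of $\rho$ and one in terms of $\Phi$. Both rest on Lemma 1, which says that a class can improve a test only over a short range of prior odds. Section 3 constructs automata that nearly meet these bounds. Section 4 finds the exact constant for acyclic automata and close hypotheses, and Section 5 gives examples. Section 6 characterizes the fixed profiles for which the first bound has the right exponent.

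Later bounds for this model, such as those for deterministic automata [1] and for adversarial data [10], are expressed through the total number of states; see the survey [2]. I know of no earlier bound that uses the full list of class sizes. The closest results concern networks without cycles. Moore and Shannon [11] bounded the size of a relay network below by a product of the logarithms of its two error probabilities, and inequality (10) below has that form. Tay, Tsitsiklis and Win [13] proved that a tandem of $n$ sensors with one-bit messages and bounded divergences has error $\Omega(\exp(-cn^d))$ for every $d>1/2$. A cube law for layered programs underlies the coin-problem threshold of Braverman, Garg and Zamir [4].

Several tools are borrowed. Comparing experiments by their Bayes risks goes back to Blackwell [3], and replacing part of a concave function by a chord is the operation of Chacon and Walsh [5]. The reduction to such operations parallels the "extreme moves" in the work of Paterson, Peres, Thorup, Winkler and Zwick on maximum overhang [12]. The entropy term in Lemma 4 plays the part of their spread functional. The counting in Section 4 follows Fejes Tóth's hexagon argument for coverings [7].

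**2. Lower bounds for $P(e)$.** By a *pair* $\nu=(\nu^0,\nu^1)$ is meant two probability vectors with the same finite support. The points of the support are its *atoms*.

DEFINITION. The *risk curve* of $\nu$ is
$$R_\nu(z)=\sum_v\min(\nu^0_v,z\nu^1_v)=1-\max_B\,[\nu^0(B)-z\nu^1(B)],\qquad z>0,\tag{4}$$
where $B$ ranges over sets of atoms.

A risk curve is concave and piecewise linear, with corners at the likelihood ratios of the atoms. It is nondecreasing, $R(z)/z$ is nonincreasing, and merging atoms can only raise it. The curve of a single atom is $R_0(z)=\min(1,z)$. An automaton has $P(e)\ge R_\mu(1)/2$.

DEFINITION. Let $I=(\theta_1,\theta_2)$ be a bounded open interval, and put $z_j=e^{\theta_j}$. The *sweep* $S_IR$ is obtained by replacing $R$ on $[z_1,z_2]$ by its chord.

The result is again a risk curve. It arises by pooling the atoms with likelihood ratios in $(z_1,z_2)$ and splitting the pool into two atoms with ratios $z_1$ and $z_2$. Clearly $S_IR\le R$. Also $S_IR$ is nondecreasing in $R$ and nonincreasing in $I$.

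LEMMA 1. *Let $C$ be a class and $\nu$ a pair on the states. If $C$ is transient, form $\nu'$ by letting the chain carry the mass in $C$ to the first state visited outside $C$. If $C$ is recurrent, form $\nu'$ by redistributing that mass according to the stationary distribution of $C$. Then*
$$R_{\nu'}(e^\theta)\ge R_\nu(e^\theta)$$
*outside a union of disjoint open intervals of lengths at most $n_1\log\gamma,n_2\log\gamma,\dots$, where the $n_j$ are positive integers with sum at most $r(C)$.*

PROOF. Assume that $C$ carries mass, since otherwise $\nu'=\nu$.

Suppose $C$ is transient. Let $N^t_v>0$ be the expected number of visits to $v\in C$ made under $H_t$ by the mass that starts in $C$. Put $F^t_{vj}=N^t_vp^t_{vj}$. Conservation of mass gives, for every set $B$ of states,
$$\nu'^t(B)-\nu^t(B)=\sum_{v\in C}\sum_jF^t_{vj}\,[1_B(j)-1_B(v)].\tag{5}$$
Put $\lambda_v=N^0_v/N^1_v$, and let $z$ lie outside all the intervals $(\lambda_v\underline l,\lambda_v\bar l)$. Call $v$ *high* if $z\le\lambda_v\underline l$, and *low* otherwise. By (1), $F^0_{vj}-zF^1_{vj}$ is nonnegative for high $v$ and nonpositive for low $v$.

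Choose $B$ to attain the maximum in (4) for $\nu'$. Since $\nu'$ vanishes on $C$, the set $B\cap C$ may be taken to consist of the high states. Then every product
$$(F^0_{vj}-zF^1_{vj})\,[1_B(j)-1_B(v)]$$
is nonpositive. By (5), $\nu'^0(B)-z\nu'^1(B)\le\nu^0(B)-z\nu^1(B)$, and so $R_{\nu'}(z)\ge R_\nu(z)$. On the logarithmic scale the excluded set is a union of $|C|$ open intervals of length $\log\gamma$. Its components are the required intervals.

Suppose $C$ is recurrent. By the theorem of [9] quoted above, the likelihood ratios of $\nu'$ on $C$ lie in some interval $[\lambda,\lambda\gamma^{r(C)}]$. For $z$ not interior to it, the contribution of $C$ to $R_{\nu'}(z)$ is $\min(\nu^0(C),z\nu^1(C))$. This is at least its contribution to $R_\nu(z)$. □

Call a sequence of intervals *admissible* for $\mathbf r$ if their lengths are multiples of $\log\gamma$ and they can be divided into $k$ groups, the $i$th of total length at most $w_i$.

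LEMMA 2. *If an automaton fits $\mathbf r$, then $R_\mu\ge S_{I_n}\cdots S_{I_1}R_0$ for some admissible sequence $I_1,\dots,I_n$.*

PROOF. List the transient classes so that no transition leads to an earlier one, and list the recurrent classes after them. Begin with all the mass at the initial state, and apply the operation of Lemma 1 to each class in turn. The final pair is $\mu$.

At each step $R_{\nu'}\ge R_\nu$ outside the exceptional intervals, and in particular at their endpoints. Since $R_{\nu'}$ is concave, it lies above the curve obtained by sweeping those intervals in $R_\nu$. The lemma follows by monotonicity of sweeps, after enlarging each interval to length exactly $n_j\log\gamma$. □

DEFINITION. Write $u(\theta)=\log R(e^\theta)$. The *area* of $R$ is
$$A(R)=\int_{-\infty}^\infty[\min(0,\theta)-u(\theta)]\,d\theta.\tag{6}$$
For $a,b\ge0$, let $A(a,b)$ be the area of $S_{(-a,b)}R_0$.

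LEMMA 3. *The ratio $A(c,c)/c^2$ is increasing in $c>0$, and*
$$A\big(\sqrt{ab},\sqrt{ab}\big)\le A(a,b)\le A\Big(\frac{a+b}2,\frac{a+b}2\Big).\tag{7}$$
*A sweep of length $w$ adds at most $A(w/2,w/2)$ to the area of any risk curve.*

PROOF. On $[e^{-a},e^b]$ the curve $S_{(-a,b)}R_0$ is the line $R=\alpha+\beta z$, where
$$\beta=\frac{1-e^{-a}}{e^b-e^{-a}},\qquad \alpha=e^{-a}\,\frac{1-e^{-b}}{1-e^{-a-b}}.$$
Here $\partial R/\partial b=-(R-e^{-a})/(1-e^{-a-b})$, and
$$\int_{-a}^b\frac{d\theta}R=\frac1\alpha\big[\theta-\log R\big]_{-a}^b=\frac b\alpha.$$
Differentiating (6) therefore gives
$$\frac{\partial A}{\partial b}=g(a+b)-g(b),\qquad g(x)=\frac x{1-e^{-x}}=\frac x2+\frac x2\coth\frac x2.\tag{8}$$
Since $A(a,0)=0$,
$$A(a,b)=\int_0^a\!\!\int_0^bg'(x+y)\,dy\,dx.\tag{9}$$
The function $g$ is increasing and strictly convex, so the first assertion follows by rescaling (9).

For $a>b$, one has $\partial_aA-\partial_bA=g(b)-g(a)<0$. By convexity, also
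$$a\,\partial_aA-b\,\partial_bA=(a-b)[g(a+b)-g(a)]-b\,[g(a)-g(b)]\ge0.$$
Thus moving away from $a=b$ decreases $A$ when $a+b$ is fixed and increases it when $ab$ is fixed. This proves (7).

Finally, any risk curve satisfies $R(z)\le\min\{zR(z_1)/z_1,\ R(z_2)\}$ on $[z_1,z_2]$, with equality at the endpoints. Rescale both axes so that the corner of this majorant is at $(1,1)$. The majorant becomes $R_0$, and the chord becomes that of $S_{(-a,b)}R_0$ for some $a,b\ge 0$ with $a+b=w$. The added area is therefore at most $A(a,b)$, and (7) applies. □

THEOREM 1. *If an automaton fits $\mathbf r$ and $\alpha+\beta<1$, then*
$$\log\frac{1-\beta}\alpha\,\cdot\,\log\frac{1-\alpha}\beta\ \le\ \frac{(\rho\log\gamma)^2}4.\tag{10}$$
*Consequently*
$$P^*(\mathbf r)\ge 1/(1+\gamma^{\rho/2}).\tag{11}$$

REMARK. The effective sizes of an $m$-state automaton sum to $m$ minus the number of recurrent classes. So (11) contains the lower bound (2), and it contains the refinement to $m-2$ whenever there are two recurrent classes. It replaces the sum of the sizes by their Euclidean norm.

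PROOF OF THEOREM 1. Since $\mu^0$ and $\mu^1$ have the same support, $\alpha$ and $\beta$ are positive. Call the two logarithms in (10) $a$ and $b$. Merging the states with a common decision gives the risk curve $S_{(-a,b)}R_0$, which therefore lies above $R_\mu$.

Put $W=\rho\log\gamma$. An admissible sequence has $\sum|I_j|^2\le W^2$. By Lemmas 2 and 3,
$$A\big(\sqrt{ab},\sqrt{ab}\big)\le A(a,b)\le\sum_jA\Big(\frac{|I_j|}2,\frac{|I_j|}2\Big)\le\sum_j\frac{|I_j|^2}{W^2}\,A\Big(\frac W2,\frac W2\Big)\le A\Big(\frac W2,\frac W2\Big).$$
This gives (10).

The function $x\mapsto\coth(e^x)$ is convex, because $t/\sinh^2t$ is decreasing. Hence
$$\frac1{1-\alpha-\beta}=\frac12\Big(\coth\frac a2+\coth\frac b2\Big)\ge\coth\frac{\sqrt{ab}}2\ge\coth\frac W4.$$
This is equivalent to $P(e)\ge1/(1+e^{W/2})$. The same inequality is trivial when $\alpha+\beta\ge1$. □

Theorem 1 is too generous to classes with small $w_i$. A short sweep can add area of order $w^2$, but only by flattening a sharp corner, and sharp corners are soon used up. The next functional accounts for them.

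DEFINITION. Let $\sigma=u'\in[0,1]$, let $H$ be the binary entropy function, and put
$$J(R)=A(R)-\int_{-\infty}^\infty H(\sigma)\,d\theta.\tag{12}$$
Thus $J(R_0)=0$. Wherever $R$ is linear, $\sigma'=\sigma(1-\sigma)$.

LEMMA 4. *Every risk curve satisfies $J(R)\ge(\log R(1))^2-\pi^2/3$. A sweep of length $w$ increases $J$ by at most $\varphi(w)$.*

PROOF. Put $D=-\log R(1)$. On $\theta>0$ the function $x=-u$ decreases from $D$ to $0$, with $x'=-\sigma$. For $x>0$, Gibbs' inequality gives
$$H(\sigma)\le-\sigma\log(1-e^{-x})-(1-\sigma)\log e^{-x}=x-\sigma\log(e^x-1).$$
Therefore
$$\int_0^\infty[x-H(\sigma)]\,d\theta\ge\int_0^D\log(e^x-1)\,dx\ge\frac{D^2}2-\frac{\pi^2}6.$$
On $\theta<0$ the same argument applies with $x=\theta-u$ and $1-\sigma$ in place of $\sigma$. This proves the first assertion.

Now let $v(\theta)=\log S_IR(e^\theta)$ and $\tau=v'$ on $I$. If the chord is horizontal or passes through the origin, the sweep changes nothing. Otherwise $0<\tau<1$ and $\tau'=\tau(1-\tau)$. Reflect $v$ by setting
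$$\tilde v(\theta)=v(\theta_1)+v(\theta_2)-v(\theta_1+\theta_2-\theta),\qquad\tilde\tau=\tilde v'.$$
Then $\tilde v=u$ at the ends of $I$. Moreover $\int_IH(\tilde\tau)=\int_IH(\tau)$, and $H'(\tilde\tau)=\log[(1-\tilde\tau)/\tilde\tau]$ has derivative $1$ in $\theta$. With KL denoting binary relative entropy,
$$H(\sigma)=H(\tilde\tau)+H'(\tilde\tau)(u-\tilde v)'-\mathrm{KL}(\sigma,\tilde\tau).$$
Integration by parts gives
$$\int_I[u+H(\sigma)]=\int_I[\tilde v+H(\tau)]-\int_I\mathrm{KL}(\sigma,\tilde\tau).$$
The integral of $\tilde v-v$ is twice the area between $v$ and its linear interpolant. Hence
$$J(S_IR)-J(R)=\int_I(\theta-\theta_1)(\theta_2-\theta)\,\tau(1-\tau)\,d\theta-\int_I\mathrm{KL}(\sigma,\tilde\tau)\,d\theta.\tag{13}$$

The factor $\tau(1-\tau)$ is a translate of $\frac14\operatorname{sech}^2(\theta/2)$. The integral of a product of two nonnegative, symmetric, unimodal functions is greatest when their centers coincide. So (13) is at most
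$$\int_{-w/2}^{w/2}\Big(\frac{w^2}4-t^2\Big)\frac14\operatorname{sech}^2\frac t2\,dt=\varphi(w).\qquad\square$$

THEOREM 2. *For every profile,*
$$P^*(\mathbf r)\ge\tfrac12\exp\big[-(\Phi+\pi^2/3)^{1/2}\big].\tag{14}$$

PROOF. Let $R$ be the swept curve of Lemma 2, so that $2P(e)\ge R(1)$. Since $\varphi$ is convex and vanishes at $0$, it is superadditive. Lemma 4 then gives
$$(\log R(1))^2-\pi^2/3\le J(R)\le\sum_j\varphi(|I_j|)\le\Phi.\qquad\square$$

**3. A class of nearly optimal automata.** Sweeps can be carried out by automata. Each uses one saturating counter of the kind introduced in [9], provided with two exits.

LEMMA 5. *Let $R$ be obtained from $R_0$ by sweeps on intervals which can be given distinct indices $i$, the interval with index $i$ having length at most $w_i$. Then $P^*(\mathbf r)\le R(1)/2$. Automata whose recurrent classes are two absorbing states suffice.*

PROOF. Omit any sweep that pools no atom. Each remaining sweep sends a fraction $q_t\in(0,1)$ of the pooled $H_t$-mass to its upper atom, where
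$$\frac{q_0}{1-q_0}\Big/\frac{q_1}{1-q_1}=e^{|I|}\le\gamma^{r},\qquad r=r_i.\tag{15}$$

For functions $\chi_\pm$ with values in $[0,\frac12]$ and positive means, put $\xi_t=E_t\chi_+/E_t\chi_-$. Multiples of indicators of extreme likelihood ratios bring $\xi_0/\xi_1$ arbitrarily near $\gamma$. Mixing them with constants gives every value in $[1,\gamma)$.

Take a row of $r$ states. On observing $x$, move up with probability $\chi_+(x)$, move down with probability $\chi_-(x)$, and otherwise stay. The moves off the two ends are the exits. Multiply their probabilities by $\delta_+$ and $\delta_-$, which tend to zero in a fixed ratio. By the gambler's ruin formula, the odds of the upper exit against the lower tend to $(\delta_+/\delta_-)\xi_t^{\,r}$. So the exit probabilities in (15) can be approached as closely as desired.

Build one such class for each sweep, and identify its exits with the two new atoms. Connect each atom to the class of the sweep that pools it. An atom that is never pooled is connected to an absorbing state, which decides $H_0$ if the likelihood ratio of the atom is at least $1$ and $H_1$ otherwise. The original atom determines the initial state. The automaton fits $\mathbf r$, and $P(e)$ is a polynomial in the exit probabilities which tends to $R(1)/2$. □

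The sweeps will be arranged in staggered layers, with gaps of length $s$ between neighbors in a layer. Define
$$c(w)=\log\cosh\frac w4,\qquad\psi(w)=\max_{0\le s\le w/3}(w+s)\,[c(w)-c(s)],\qquad\Psi=\sum_i\psi(w_i).\tag{16}$$
Concavity of $\tanh$ on $[0,\infty)$ gives $c(\lambda w)\ge\lambda^2c(w)$ and $\psi(\lambda w)\ge\lambda^3\psi(w)$ for $0<\lambda\le1$.

LEMMA 6. *For all $w>0$, $\psi(w)\ge\frac89\varphi(w)$. Both $\psi(w)$ and $\varphi(w)$ are at least $w^2/4-w$.*

PROOF. Put $x=w/4$ and take $s=w/3$. Then
$$\varphi(w)-\tfrac98\psi(w)\le\int_0^xG(t)\tanh t\,dt,\qquad G(t)=8t-6x\,1\{t>x/3\}.$$
Direct integration shows that $G$ is orthogonal to $1$ and to $t$. It is negative on $(x/3,3x/4)$ and nonnegative elsewhere. Subtract from $\tanh$ its secant through $x/3$ and $3x/4$. The difference has sign opposite to that of $G$, so the integral is nonpositive.

For the second assertion, take $s=0$ in (16), and use $\tanh(t/4)\ge1-2e^{-t/2}$ in (3). □

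THEOREM 3. *Consider a sequence of problems and profiles, in which $\gamma$ may vary, such that $\Phi\to\infty$ and $\bar w=\max_iw_i=o(\Phi^{1/2})$. Then*
$$(\log P^*(\mathbf r))^2\ge(1-o(1))\,\Psi.\tag{17}$$

PROOF. Fix $\eta\in(0,1)$ and put $L=(1+\eta)^{-2}\Psi^{1/2}$. By Lemma 6, $L\to\infty$ and $\bar w=o(L)$.

Round each $w_i$ down to a number of the form $\bar w(1+\eta)^{-j}$, and group together the indices with the same rounded length. The distinct rounded lengths sum to at most $2\bar w/\eta$. Give an index of rounded length $w$ the *value* $\psi(w)$. The total value is at least $(1+\eta)^{-3}\Psi=(1+\eta)L^2$.

For a group of length $w$, let $s$ attain the maximum in (16), and put
$$p=w+s,\qquad\Delta=c(w)-c(s),\qquad Z(\theta)=\cosh\big(\tfrac12\operatorname{dist}(\theta,p\mathbb Z)\big).$$
Then $p\Delta=\psi(w)$ and $\frac23c(w)\le\Delta\le w/4$. Also
$$1\le Z\le\cosh(p/4)\le\min\{e^{w/3},e^{3\Delta}\},\tag{18}$$
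since $c(p)\le\frac{16}9c(w)\le3\Delta$.

Write $Y(\theta)=e^{-\theta/2}R(e^\theta)$ for the current curve. The following bound will be maintained for all $\theta$:
$$Y(\theta)\le K\big[E\cosh(\theta/2)+e^{-h}Z(\theta-\zeta)\big].\tag{19}$$
It holds initially with $K=1$ and $E=h=\zeta=0$. Linear functions of $z$ correspond to linear combinations of $e^{\theta/2}$ and $e^{-\theta/2}$. So if such a combination bounds $Y$ at the two ends of an interval, it bounds $Y$ throughout the interval after the sweep.

*One layer.* Suppose that (19) holds with $h<L$. Put $\zeta'=\zeta+p/2$ and $X=2\min(h,L-h)+w$. Consider the intervals of length $w$ centered at the points of $\zeta'+p\mathbb Z$, and sweep those that meet $[-X,X]$. It will be shown that (19) then holds with
$$h'=h+\Delta,\qquad E'=E+8\Delta e^{w-L}$$
and $\zeta'$ in place of $h$, $E$ and $\zeta$.

In the closed gaps between these intervals,
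$$Z(\theta-\zeta)\le\cosh(s/4)=e^{-\Delta}\cosh(w/4)\le e^{-\Delta}Z(\theta-\zeta').$$
So the new bound holds in the gaps, and in particular at the endpoints of the intervals. On each interval the new bound is a combination of $e^{\pm\theta/2}$. It therefore holds on every swept interval, and hence on all of $[-X,X]$.

Let $|\theta|>X$. If $h\le L/2$, then $Y\le e^{-|\theta|/2}\le e^{-h-\Delta}$, which suffices. If $h>L/2$, then by (18) the second term in the bracket of (19) decreases by at most
$$e^{-h}(e^{3\Delta}-e^{-\Delta})\le4\Delta e^{w-h}.$$
Since $\cosh(\theta/2)\ge\frac12e^{L-h}$, the increase in $E$ makes up for this.

The layer uses at most $2X/p+2$ indices. Their value is at most
$$\Delta\,[4\min(h,L-h)+5w]\le\int_h^{h+\Delta}[4\min(t,L-t)+6\bar w]\,dt.\tag{20}$$

*All the layers.* Make layers from one group until too few of its indices remain for the next layer, and then pass to another group. By (18), the bound (19) survives the change of $Z$ if $K$ is multiplied by $e^{w/3}$, where $w$ is the length just abandoned. Thus $K\le e^{\bar w/\eta}$ throughout. Stop as soon as $h\ge L$.

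Suppose the groups ran out first. By (20), the value used would be at most $L^2+6\bar wL$. The value left in a group of length $w$ would be at most $(w/4)(2L+5\bar w)$. The total value would then be
$$L^2+O(\bar w(L+\bar w)/\eta)=(1+o(1))L^2$$
or less, whereas it is at least $(1+\eta)L^2$. So, far enough along the sequence, $h$ reaches $L$.

At that point $E\le8(L+\bar w)e^{\bar w-L}$, and (19) gives $R(1)=Y(0)\le e^{-(1-o(1))L}$. Apply Lemma 5 and let $\eta\to0$. □

COROLLARY 1.

(a) *Under the conditions of Theorem 3,*
$$\tfrac89-o(1)\le(\log P^*(\mathbf r))^2/\Phi\le1+o(1).\tag{21}$$

(b) *If $\max r_i=o(\rho)$ and $\sum r_i=o(\rho^2\log\gamma)$, then $-\log P^*(\mathbf r)\sim\frac12\rho\log\gamma$, and the ratio in* (21) *tends to $1$.*

(c) *There are absolute constants $c_1,c_2>0$ such that, for every $\gamma\in(1,\infty)$ and every profile,*
$$c_1(1+\Phi^{1/2})\le-\log P^*(\mathbf r)\le c_2(1+\Phi^{1/2}).$$

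PROOF. Part (a) combines Theorems 2 and 3 with Lemma 6.

In (b), $\sum w_i=o(\sum w_i^2)$, which forces $\bar w\to\infty$. By Lemma 6, $\Phi\sim\frac14\sum w_i^2$ and $\Psi\ge(1-o(1))\Phi$. Theorems 1 and 3 now apply.

The upper bound in (c) is Theorem 2. If the lower bound failed, there would be a sequence with $-\log P^*=o(1+\Phi^{1/2})$. One symmetric sweep shows that $-\log P^*\ge\log(1+e^{\bar w/2})$. Hence $\Phi\to\infty$ and $\bar w=o(\Phi^{1/2})$, contrary to (a). □

**4. The case of acyclic automata.** Call an automaton *acyclic* if it never returns to a state that it has left. It may still wait in a state for as long as it likes. An acyclic automaton with $k$ nonabsorbing states fits the profile $\mathbf 1_k=(1,\dots,1)$, and the automata of Lemma 5 for this profile are acyclic.

Here (14) can be improved. A sweep comes near the bound of Lemma 4 only by removing many corners, but it creates at most two.

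THEOREM 4. *With $w=\log\gamma$,*
$$(\log 2P^*(\mathbf 1_k))^2\le k\Big(\frac{w^3}{27}+\frac{w^4}8\Big)+\frac{\pi^2}3.\tag{22}$$

PROOF. Lemma 2 gives $n\le k$ sweeps, each of length $w$. Consider one whose interval contains $q\ge1$ corners of the current curve. These divide the interval into $q+1$ pieces.

Use the notation of (13), and let $\kappa\le\frac14$ be the value of $\tau(1-\tau)$ at the midpoint. Both $\tau(1-\tau)$ and $\tilde\tau(1-\tilde\tau)$ stay within $w/8$ of $\kappa$. So the first integral in (13) is at most $(\kappa+w/8)w^3/6$.

On a piece of length $\ell$, the difference $\delta=\sigma-\tilde\tau$ satisfies
$$\delta'=\sigma(1-\sigma)+\tilde\tau(1-\tilde\tau)\in[0,\tfrac12].$$
If $|\delta|>w$ somewhere on the piece, then $|\delta|\ge w/2$ on all of it, and $\int\delta^2\ge\ell^3/4$. Otherwise $\delta'\ge2\kappa-w/4-|\delta|\ge2(\kappa-w)$. A function with derivative at least $b\ge0$ has $\int\delta^2\ge b^2\ell^3/12$. In either case, Pinsker's inequality gives
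$$\int\mathrm{KL}(\sigma,\tilde\tau)\ge2\int\delta^2\ge\tfrac23\,[(\kappa-w)^+]^2\,\ell^3.$$

Put $x=(q+1)^{-2}\le\frac14$. Then $\sum\ell^3\ge xw^3$, and $[(\kappa-w)^+]^2\ge\kappa^2-w/2$. By (13), the sweep increases $J$ by at most
$$\Big(\frac\kappa6-\frac23\kappa^2x\Big)w^3+\frac{w^4}8\le\frac{w^3}{24}\Big(1-\frac1{(q+1)^2}\Big)+\frac{w^4}8,\tag{23}$$
because the left side is increasing in $\kappa\in[0,\frac14]$. The right side is also a valid bound when $q=0$, since the sweep then changes nothing.

The curve starts with one corner and always has at least one. Hence $\sum q_j\le2n$. The function $1-(q+1)^{-2}$ is increasing and concave, so its average over the sweeps is at most its value $8/9$ at $q=2$. Summing (23) and applying Lemma 4 gives (22). □

COROLLARY 2. *If $\gamma\to1$ and $k(\log\gamma)^3\to\infty$, then*
$$(\log P^*(\mathbf 1_k))^2\sim k(\log\gamma)^3/27,$$
*and the ratio in* (21) *tends to $8/9$. The same asymptotic formula holds for the best acyclic automata with $k$ nonabsorbing states.*

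PROOF. Here $\Phi\sim k(\log\gamma)^3/24$. Combine (21) with (22). □

Thus both constants in (21) are best possible.

**5. Examples.**

EXAMPLE 1. Let the observations be tosses of a coin with bias $3/4$ or $1/4$, so that $\gamma=9$. Allow one hundred transient classes of one hundred states each, and two absorbing states. Corollary 2 of [9] gives a lower bound of about $10^{-4771}$. Here $\rho=1000$, and Theorem 1 gives $P^*>10^{-478}$. Theorem 5 below, applied to the ten-by-ten tiling, gives $P^*<10^{-447}$. The 10,002 states do the work of at most 1,001.

EXAMPLE 2. Let the bias be $.501$ or $.499$, as in Example 1(c) of [9], so that $\log\gamma\cong.008$. By (2), an unrestricted automaton reaches $P(e)=.01$ with about 1,150 states. By (22), an acyclic automaton needs more than $6\times10^8$.

More generally, let $\gamma\to1$ and $\varepsilon\to0$. Error $\varepsilon$ takes asymptotically $2\log(1/\varepsilon)/\log\gamma$ states without restriction, and $27\log^2(1/\varepsilon)/(\log\gamma)^3$ states if no state may be revisited.

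**6. Characterization of the cases of equality.** Corollary 1(b) concerns many classes, none of them dominant. When the number of classes is fixed, attaining the exponent in (11) becomes a question of geometry. All squares and rectangles below have sides parallel to the axes.

THEOREM 5. *Fix a profile $\mathbf r$.*

(a) *If squares of sides $r_1,\dots,r_k$ tile a square, then for every $\gamma$ and every positive integer $n$,*
$$1/(1+\gamma^{n\rho/2})\le P^*(n\mathbf r)\le2^{k-1}\gamma^{-n\rho/2}.\tag{24}$$

(b) *If they do not, there is a constant $c(\mathbf r)<1$ such that $P^*(n\mathbf r)\ge\gamma^{-c(\mathbf r)n\rho/2}$ whenever $n\log\gamma$ is sufficiently large.*

PROOF. For a risk curve $R$, define
$$M_R(x,y)=e^xR(e^{y-x}),\qquad x,y\ge0.$$
This function is nondecreasing in each variable, because $R$ is nondecreasing and $R(z)/z$ is nonincreasing. It is at most $1$ on the axes, and $M_{R_0}>1$ off the axes.

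(a) It suffices to take $n=1$. Scale the tiling so that it fills $[0,\frac12\rho\log\gamma]^2$. The $i$th tile then has side $w_i/2$.

The tiles will be placed one at a time, in an order of the kind used in [8]. Let $U$ be the union of the axes and the tiles already placed. The order will keep $U$ closed under decreasing either coordinate.

List the minimal corners of the unfilled region from upper left to lower right. Each is the lower left vertex of an unplaced tile. The first of these tiles has its upper left vertex in $U$, and the last has its lower right vertex in $U$. If one of them has its lower right vertex outside $U$, the next has its upper left vertex in $U$, since otherwise the two would overlap. So the first tile whose lower right vertex is in $U$ has both vertices in $U$. Place this tile, say $[x_1,x_2]\times[y_1,y_2]$.

Suppose inductively that $M_R\le2^j$ on $U$. Sweep the interval $(y_1-x_2,\ y_2-x_1)$, whose length is twice the side of the tile. At both of its ends,
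$$R(z)\le2^j(e^{-x_2}+ze^{-y_2}).$$
After the sweep this holds between them as well. Taking $z=e^{y_2-x_2}$ gives $M_R(x_2,y_2)\le2^{j+1}$, and monotonicity extends the bound to the whole tile.

After $k$ steps, $R(1)\le2^k\gamma^{-\rho/2}$. Lemma 5 and Theorem 1 give (24).

(b) Put $\Gamma(R)=\{M_R\le1\}$. This set contains the square $[0,-\log R(1)]^2$, while $\Gamma(R_0)$ consists of the axes.

A point that a sweep adds to $\Gamma$ has $z=e^{y-x}\in(z_1,z_2)$ and $S_IR(z)\le e^{-x}<R(z)$. Therefore
$$R(z_1)\le e^{-x}\le R(z_2),\qquad R(z_2)/z_2\le e^{-y}\le R(z_1)/z_1.$$
These inequalities describe a rectangle of semiperimeter $|I|$. By Lemma 2, an automaton fitting $n\mathbf r$ thus yields a covering of the square $(0,-\log2P(e)]^2$ by rectangles in $k$ groups. The semiperimeters in the $i$th group sum to at most $r_i\Lambda$, where $\Lambda=n\log\gamma$.

Suppose the conclusion of (b) fails. Then there is a sequence of such automata with $\Lambda\to\infty$ and $-\log2P(e)\ge(\rho/2-o(1))\Lambda$. Divide all lengths by $\Lambda$, and discard the rectangles that miss $Q=[0,\rho/2]^2$. Those remaining cover $Q$ except for area $o(1)$.

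If $t_i\le r_i$ is the largest semiperimeter in group $i$, the area of that group is at most $t_ir_i/4$. The area of $Q$ is $\sum r_i^2/4$. Hence the area of each group tends to $r_i^2/4$, and $t_i\to r_i$. The other rectangles of the group then have vanishing total area. So the largest has area tending to $r_i^2/4$, and both its sides tend to $r_i/2$.

Along a subsequence, these $k$ rectangles converge to squares of sides $r_i/2$ that cover $Q$. Their areas sum to the area of $Q$, so they tile it. This contradicts the hypothesis of (b). □

REMARK. For $k$ equal classes, the exponent in (11) is attained in this sense exactly when $k$ is a perfect square. It can also be attained with all sizes different. Duijvestijn's tiling [6] of a square of side 112 by 21 unequal squares gives the profile
$$(2,4,6,7,8,9,11,15,16,17,18,19,24,25,27,29,33,35,37,42,50).$$
The resulting automata have at most 436 states. Their error is within a constant factor, independent of $\gamma$, of the optimum (2) for 113 states.

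**7. Conclusions.** States that communicate contribute to the error exponent by their number. Classes that do not communicate contribute at most by the square root of the sum of their squared sizes. In particular, $m$ states divided into classes of size at most $s$ have an error exponent of at most about $\frac12(ms)^{1/2}\log\gamma$, against $\frac12m\log\gamma$ without the restriction. The geometric reason is that a test with errors near $e^{-a}$ and $e^{-b}$ must fill a rectangle of area about $ab$, while a class supplies only a piece of bounded perimeter. Inequality (10), which expresses this, does not involve the priors.

Two constants are left undetermined. For many classes of bounded size at a fixed $\gamma$, the bounds (21) leave a gap of at most a factor $(9/8)^{1/2}\cong1.061$ in the exponent. For a fixed profile that does not tile a square, Theorem 5 shows a strict loss but does not evaluate it.
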